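# A Short Proof of the Privacy Bound for Sparsified Gaussian Mechanisms under Streaming Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Rényi differential privacy bound of Chen, Isik, Kairouz, No, Oh and Xu (2024) for the sparsified Gaussian mechanism and its streaming matrix factorization version. The existing proof has two demanding parts. It imports a theorem comparing the two directions of the Rényi divergence, and it handles correlated noise by triangularizing the factorization and decoupling the transcript. We replace each part with one identity. The first shows that the two divergences grow with the signal-to-noise ratio at rates that can be compared directly. The second rewrites the matrix mechanism so that one client adds its own independent noise and everything else is post-processing. The resulting proof is self-contained and loses no constants. It also covers fractional orders, rectangular factorizations, and an adaptively chosen challenge round.

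## 1 Introduction

In federated learning, a server trains a model by repeatedly averaging updates sent by its clients. To save bandwidth, each client may send only a random subset of its coordinates. If the subset is hidden from the adversary, this also strengthens the differential privacy (DP) provided by the server's Gaussian noise. Chen et al. (2024) quantify the gain for updates with bounded $L_2$ and $L_\infty$ norms. Their Theorem 4.1 treats one round. Their Theorem 5.1 gives the same bound for an adaptive stream whose noise is correlated through a matrix factorization.

The analysis faces two obstacles. First, privacy requires a bound on the Rényi divergence in both directions. One direction is a positive moment of a likelihood ratio and expands by the binomial theorem. The other is a negative moment with no such finite expansion, and for it the original proof appeals to Mironov, Talwar and Zhang (2019). Second, a client's mask in a stream affects every later round and, through adaptivity, every coordinate. The original proof untangles these dependencies with an LQ decomposition, a decomposition of the transcript, and a separate lemma on the resulting $T\times d$ array.

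**Our contribution.** We give short proofs of both theorems.

Firstly, we differentiate the $p$-th moment of the likelihood ratio in the signal-to-noise ratio. The derivative carries the factor $p(p-1)$, which takes the same value at the two exponents of interest, $p=\alpha$ and $p=1-\alpha$. Comparing the two directions then comes down to the positive correlation of two increasing functions.

Secondly, we observe that for any factorization $\mathbf A=\mathbf B\mathbf C$, the noise component along the $t$-th column of $\mathbf C$ enters the output exactly as the $t$-th input does. The entire stream is therefore a post-processing of a one-round mechanism with a single client.

Two points about the original statements need attention. The printed formula counts one positive term twice; we prove the smaller bound without the repetition. Also, the original definitions speak of replacing a client's vector, whereas the original proofs compare that vector with zero. We use the latter relation, and show in Appendix B that the printed bounds are false under the former.

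## 2 Related Work

**Amplification by sampling.** The binomial formula for the sampled Gaussian mechanism appears in Mironov et al. (2019) and Zhu and Wang (2019). Chen, Song, Özgür and Kairouz (2023) analyze coordinate-wise sampling in $L_\infty$ geometry. Xiao, Wan and Devadas (2023, Theorem 5.2) and Chen et al. (2024) treat joint $L_2$ and $L_\infty$ constraints at integer orders. Our reduction to single coordinates, and the idea of using convexity in the squared coordinate, are taken from Chen et al. (2024).

**The two directions.** Mironov et al. (2019, Theorem 5 and Corollary 7) compare the two divergences for centrally symmetric noise, and Steinke (2022, Theorem 35) gives a version for general pairs of distributions. Both results apply beyond Gaussian noise, while our argument does not. The Gaussian case can also be deduced from a convexity theorem of Wei-Kuo Chen (2023), which is proved by stochastic control.

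Our derivative formula is a standard identity of de Bruijn type. Relatives appear in information theory (Guo, Shamai and Verdú, 2005) and in the privacy analysis of Langevin dynamics (Chourasia, Ye and Shokri, 2021). We have not seen it used to compare the two directions.

**Streaming DP.** We use the adaptive game of Denisov et al. (2022), who introduced the LQ argument for Gaussian matrix mechanisms. Choquette-Choo et al. (2024) study amplification for these mechanisms when whole records are sampled. For coordinate-wise sampling, the only earlier proof we know is that of Chen et al. (2024), which already treats later inputs as post-processing. Splitting isotropic noise along the direction of a shift is a familiar step for the ordinary Gaussian mechanism (Dwork and Roth, 2014, Appendix A). We apply it before multiplying by $\mathbf B$, which makes triangularization unnecessary.

## 3 Preliminaries and Setups

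### 3.1 Mean Estimation and Rényi DP

Each client holds a row vector $\boldsymbol g\in\mathbb R^d$ with
$$\|\boldsymbol g\|_2\le\Delta_2,\qquad \|\boldsymbol g\|_\infty\le\Delta_\infty. \tag{1}$$

**Definition 3.1 (Neighboring datasets).** Two datasets are neighboring if one is obtained from the other by setting a single client's vector to zero.

For $\alpha>1$, let
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q\big[(dP/dQ)^\alpha\big],$$
and let $D_1$ be the Kullback–Leibler divergence. A mechanism is $(\alpha,\varepsilon)$-Rényi DP if its output laws on neighboring datasets have divergence at most $\varepsilon$ in both directions.

We use the data processing inequality (van Erven and Harremoës, 2014) in its conditional form. Suppose that $R$ has the same law under two hypotheses, and that the conditional laws of $X$ given $R=r$ have divergence at most $\varepsilon$ for every $r$. Then the laws of any function of $(R,X)$ have divergence at most $\varepsilon$.

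### 3.2 Streaming Differential Privacy

The game has $T$ rounds and a hidden bit, called the side. In each round, an adversary who has seen the earlier outputs submits a cohort of vectors satisfying (1) and receives the next output.

In one round $\tau$, which it may choose adaptively, the adversary marks one submitted vector $\boldsymbol g$ and names the side on which that vector is set to zero. An adversary with no challenge to make may mark an extra zero vector in round $T$. The mechanism is *adaptively* $(\alpha,\varepsilon)$-Rényi DP if, for every adversary, the laws of its view on the two sides have divergence at most $\varepsilon$.

**Notation.** Fix $\gamma\in(0,1]$ and $\sigma>0$. A *mask* is a vector with law $\mathsf{Bern}(\gamma)^{\otimes d}$, hidden from the adversary, and $\odot$ is the entrywise product. For $N\sim\mathcal N(0,1)$, $x\ge0$ and $p\in\mathbb R$, put
$$U_x=\gamma e^{\sqrt x\,N-x/2},\qquad L_x=1-\gamma+U_x,\qquad m_p(x)=\mathbb E[L_x^p].$$
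We drop the subscript $x$ when it is clear. Finally, let
$$\rho_\alpha(x)=D_\alpha\big((1-\gamma)\mathcal N(0,1)+\gamma\mathcal N(\sqrt x,1)\,\big\|\,\mathcal N(0,1)\big).$$
The likelihood ratio of this pair is $L_x$, so $\rho_\alpha(x)=\frac{1}{\alpha-1}\log m_\alpha(x)$ for $\alpha>1$.

## 4 Differentially Private $L_2$ Mean Estimation

We begin with a single round.

> **Algorithm 1: $L_2$-CSGM (Chen et al., 2024).**
> Each client $i\in[n]$ draws an independent mask $\boldsymbol s_i$ and sends $\boldsymbol g_i\odot\boldsymbol s_i$. The server draws $Z\sim\mathcal N(0,\sigma^2\mathbb I_d)$ and releases $\frac1{n\gamma}\big(\sum_i\boldsymbol g_i\odot\boldsymbol s_i+Z\big)$.

**Theorem 4.1.** *For every real $\alpha\ge1$, Algorithm 1 is $(\alpha,\varepsilon(\alpha))$-Rényi DP with*
$$\varepsilon(\alpha)=\frac{\Delta_2^2}{\Delta_\infty^2}\,\rho_\alpha\!\left(\frac{\Delta_\infty^2}{\sigma^2}\right).$$
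*For integer $\alpha\ge2$, this equals*
$$\frac{\Delta_2^2/\Delta_\infty^2}{\alpha-1}\log\left((1-\gamma)^{\alpha-1}\big(\gamma(\alpha-1)+1\big)+\sum_{\ell=2}^{\alpha}\binom\alpha\ell(1-\gamma)^{\alpha-\ell}\gamma^\ell e^{\ell(\ell-1)\frac{\Delta_\infty^2}{2\sigma^2}}\right). \tag{2}$$

Chen et al. (2024) start the sum at $\ell=1$, although the first summand already contains the terms $\ell=0,1$. Thus (2) implies their bound.

### 4.1 Proof of Theorem 4.1

We take $\alpha\ge2$ to be an integer, as the original formula requires. Integrality is used in one step only, and Appendix A extends that step to the remaining orders.

**Reduction to one coordinate.** Let $\boldsymbol g$ be the vector that is set to zero, and $\boldsymbol s$ its mask. By data processing, it suffices to compare $\boldsymbol g\odot\boldsymbol s+Z$ with $Z$. Their likelihood ratio, evaluated at $Z$, is
$$\prod_{j=1}^d\Big(1-\gamma+\gamma\, e^{g_jZ_j/\sigma^2-g_j^2/(2\sigma^2)}\Big).$$
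The factors are independent, and the $j$-th has the law of $L_{x_j}$ with $x_j=g_j^2/\sigma^2$. Hence the two divergences are
$$\frac1{\alpha-1}\sum_{j=1}^d\log m_p(x_j)\qquad\text{for } p=\alpha \text{ and } p=1-\alpha.$$
Put $b=\Delta_\infty^2/\sigma^2$. By (1), we have $x_j\le b$ and $\sum_jx_j/b\le\Delta_2^2/\Delta_\infty^2$. Also $m_\alpha(b)\ge(\mathbb E L_b)^\alpha=1$. The theorem therefore follows from
$$m_{1-\alpha}(x)\ \le\ m_\alpha(x)\ \le\ m_\alpha(b)^{x/b}\qquad(0\le x\le b). \tag{3}$$

**The positive moment.** Since $\mathbb E[U^\ell]=\gamma^\ell e^{x\ell(\ell-1)/2}$, the binomial theorem gives
$$m_\alpha(x)=\mathbb E\big[e^{xK(K-1)/2}\big],\qquad K\sim\mathsf{Binomial}(\alpha,\gamma).$$
This yields formula (2). Jensen's inequality for the concave map $w\mapsto w^{x/b}$ gives the right half of (3).

**The negative moment.** For $x>0$, Gaussian integration by parts, $\mathbb E[NF(N)]=\mathbb E[F'(N)]$, gives
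$$\frac{d}{dx}\mathbb E[f(U)]=\mathbb E\Big[Uf'(U)\Big(\frac N{2\sqrt x}-\frac12\Big)\Big]=\frac12\,\mathbb E\big[U^2f''(U)\big]. \tag{4}$$
Since $U$ is lognormal, both steps are valid whenever $f,f',f''$ are $O(u^k+u^{-k})$ for some $k$. Take $f(u)=(1-\gamma+u)^p$ and write $V=U/L=1-(1-\gamma)/L$. Then
$$\frac{d}{dx}\log m_p(x)=\frac{p(p-1)}2\cdot\frac{\mathbb E[L^pV^2]}{\mathbb E[L^p]}. \tag{5}$$
The first factor is the same positive number at $p=\alpha$ and $p=1-\alpha$. The second is nondecreasing in $p$, because $V^2$ is a nondecreasing function of $L$. This is Chebyshev's association inequality: for $p>q$ and an independent copy $(\tilde L,\tilde V)$,
$$\mathbb E[L^pV^2]\,\mathbb E[L^q]-\mathbb E[L^qV^2]\,\mathbb E[L^p]=\tfrac12\,\mathbb E\big[(L\tilde L)^q(L^{p-q}-\tilde L^{p-q})(V^2-\tilde V^2)\big]\ge0.$$
Since $m_p(0)=1$, integrating (5) from $0$ to $x$ gives the left half of (3). $\square$

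### 4.2 Compared to the Earlier Proof

For the left half of (3), Chen et al. (2024) rely on Mironov et al. (2019). That argument folds both integrals under a reflection and reduces the claim to a four-term pointwise inequality. It proves this inequality through a change of variables, a lower bound on the product of the new variables, and the monotonicity of $(y^\alpha-y^{1-\alpha})/(y-1)$, which in turn needs an inequality for $\sinh$. Identity (5) and the sign check following it replace all of these steps.

For the sum over coordinates, the original proof constructs an extremal vector, applies Karamata's inequality, and bounds a leftover coordinate separately. Here the logarithm of the right half of (3) is linear in $x$, so it can simply be summed.

## 5 Sparsified Matrix Factorization under Streaming DP

We now let the server release linear combinations of the stream with correlated noise. Write $\boldsymbol e_t$ for the $t$-th standard basis column of $\mathbb R^T$, and put
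$$\boldsymbol c_t=\mathbf C\boldsymbol e_t,\qquad \Delta(\mathbf C)=\max_t\|\boldsymbol c_t\|_2.$$

> **Algorithm 2: Sparsified Gaussian Matrix Factorization (Chen et al., 2024).**
> Each client sparsifies its vector with an independent mask. Row $t$ of $\tilde{\mathbf G}\in\mathbb R^{T\times d}$ is the sum of the sparsified vectors of round $t$. The server draws $\mathbf Z$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries, and in round $t$ releases row $t$ of $\mathbf O=\mathbf A\tilde{\mathbf G}+\mathbf B\mathbf Z$.

**Theorem 5.1.** *Let $\mathbf A\in\mathbb R^{T\times T}$ be lower triangular and of full rank, and let $\mathbf A=\mathbf B\mathbf C$ with $\mathbf B\in\mathbb R^{T\times k}$ and $\mathbf C\in\mathbb R^{k\times T}$. Put $\kappa_2=\Delta(\mathbf C)\Delta_2$ and $\kappa_\infty=\Delta(\mathbf C)\Delta_\infty$. For every real $\alpha\ge1$, Algorithm 2 is adaptively $(\alpha,\varepsilon(\alpha))$-Rényi DP with*
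$$\varepsilon(\alpha)=\frac{\kappa_2^2}{\kappa_\infty^2}\,\rho_\alpha\!\left(\frac{\kappa_\infty^2}{\sigma^2}\right).$$
*For integer $\alpha\ge2$, this is (2) with $(\kappa_2,\kappa_\infty)$ in place of $(\Delta_2,\Delta_\infty)$.*

Theorem 5.1 of Chen et al. (2024) follows by taking $k=T$. Neither factor needs to be triangular or nonnegative, and allowing $k>T$ covers tree aggregation directly. The original proof takes the challenge round to be $\tau=1$ without loss of generality. Ours treats an adaptively chosen $\tau$ explicitly.

### 5.1 Proof of Theorem 5.1

We move one component of the noise onto the marked vector and then apply Theorem 4.1.

**Moving the noise to the input.** Fix $t\in[T]$. Since $\mathbf B\boldsymbol c_t=\mathbf A\boldsymbol e_t\ne0$, we may define
$$\boldsymbol u_t=\frac{\boldsymbol c_t}{\|\boldsymbol c_t\|_2},\qquad \boldsymbol\xi_t=\boldsymbol u_t^{\top}\mathbf Z,\qquad \mathbf Z_t^\perp=\mathbf Z-\boldsymbol u_t\boldsymbol\xi_t.$$
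Orthogonal components of isotropic Gaussian noise are independent, so $\boldsymbol\xi_t\sim\mathcal N(0,\sigma^2\mathbb I_d)$ is independent of $\mathbf Z_t^\perp$. Using $\mathbf B\boldsymbol c_t=\mathbf A\boldsymbol e_t$ again,
$$\mathbf O=\mathbf A\Big(\tilde{\mathbf G}+\frac{\boldsymbol e_t\boldsymbol\xi_t}{\|\boldsymbol c_t\|_2}\Big)+\mathbf B\mathbf Z_t^\perp. \tag{6}$$

**Before the challenge.** Draw all randomness in advance, reserving a mask $\boldsymbol s$ for the marked vector. Let $R_t$ consist of $\mathbf Z_t^\perp$, the adversary's coins and all other masks. It is independent of $(\boldsymbol s,\boldsymbol\xi_t)$.

As $\mathbf A$ is lower triangular, the first $t-1$ rows of (6) do not involve $\boldsymbol\xi_t$. Moreover, neither $\boldsymbol s$ nor the side is used before a vector is marked. Thus $R_t$ alone determines whether $\tau=t$ and, if so, determines the challenge. It follows that $R=(\tau,R_\tau)$ is the same random variable on both sides, and that given $R$, the pair $(\boldsymbol s,\boldsymbol\xi_\tau)$ still has law $\mathsf{Bern}(\gamma)^{\otimes d}\otimes\mathcal N(0,\sigma^2\mathbb I_d)$.

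**From the challenge on.** Define
$$X=\begin{cases}\|\boldsymbol c_\tau\|_2\,\boldsymbol g\odot\boldsymbol s+\boldsymbol\xi_\tau&\text{if }\boldsymbol g\text{ is kept},\\[2pt] \boldsymbol\xi_\tau&\text{if }\boldsymbol g\text{ is set to zero}.\end{cases}$$
In (6) with $t=\tau$, row $\tau$ of the matrix in parentheses is $X/\|\boldsymbol c_\tau\|_2$ plus the unmarked sparsified vectors of that round. Every unmarked sparsified vector is determined by $R$ and the earlier outputs. Hence (6) computes the view from $(R,X)$, round by round, by the same rule on both sides.

Given $R$, the vector $\|\boldsymbol c_\tau\|_2\,\boldsymbol g$ is fixed, with $L_2$ norm at most $\kappa_2$ and $L_\infty$ norm at most $\kappa_\infty$. Theorem 4.1 with $n=1$ bounds both divergences between the conditional laws of $X$ by $\varepsilon(\alpha)$. Data processing completes the proof. $\square$

## 6 Conclusion

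The privacy bounds for sparsified Gaussian mechanisms follow from Jensen's inequality and two identities. Identity (5) orders the two directions of the Rényi divergence, and identity (6) reduces an adaptive stream to one noisy message. The reduction uses nothing about the masks except their independence. It therefore transfers one-round Rényi guarantees in the same way for other compressors that act independently on each client.

## References

- W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351, 2023.
- W.-N. Chen, B. Isik, P. Kairouz, A. No, S. Oh and Z. Xu. Improved communication-privacy trade-offs in $L_2$ mean estimation under streaming differential privacy. ICML, 2024. arXiv:2405.02341.
- W.-N. Chen, D. Song, A. Özgür and P. Kairouz. Privacy amplification via compression: Achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation. NeurIPS, 2023.
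- C. A. Choquette-Choo, A. Ganesh, T. Steinke and A. Thakurta. Privacy amplification for matrix mechanisms. ICLR, 2024.
- R. Chourasia, J. Ye and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. NeurIPS, 2021.
- S. Denisov, H. B. McMahan, K. Rush, A. Smith and A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS, 2022.
- C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.
- T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 2014.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.
- I. Mironov, K. Talwar and L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.
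- T. Steinke. Composition of differential privacy & privacy amplification by subsampling. arXiv:2210.00597, 2022.
- H. Xiao, J. Wan and S. Devadas. Geometry of sensitivity: Twice sampling and hybrid clipping in differential privacy with optimal Gaussian noise and application to deep learning. ACM CCS, 2023.
- Y. Zhu and Y.-X. Wang. Poisson subsampled Rényi differential privacy. ICML, 2019.

## Appendix A: Fractional Orders

This appendix is not needed for the integer-order formula. For real $\alpha>1$, only the right half of (3) remains to be proved.

Put $a=\alpha(\alpha-1)/2$. By (4),
$$m_\alpha'=a\,\mathbb E[U^2L^{\alpha-2}]=a\,\mathbb E[L^\alpha V^2].$$
Applying (4) again, to $f(u)=u^2(1-\gamma+u)^{\alpha-2}$, gives
$$\begin{aligned}
m_\alpha''&=a\,\mathbb E\Big[L^\alpha V^2\Big(1+2(\alpha-2)V+\tfrac12(\alpha-2)(\alpha-3)V^2\Big)\Big]\\
&=a\,\mathbb E\Big[L^\alpha V^2\Big(aV^2+(1-V)^2+2(\alpha-1)V(1-V)\Big)\Big]\\
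&\ge a^2\,\mathbb E[L^\alpha V^4],
\end{aligned}$$
since $0\le V\le1$. By Cauchy–Schwarz, $m_\alpha m_\alpha''\ge(m_\alpha')^2$. So $\log m_\alpha$ is convex, and it vanishes at $0$. Therefore $\log m_\alpha(x)\le(x/b)\log m_\alpha(b)$ on $[0,b]$, as required.

For order $1$, use $D_1\le D_\alpha$ and let $\alpha\downarrow1$, noting that $\rho_\alpha(b)\to\mathbb E[L_b\log L_b]=\rho_1(b)$. $\square$

## Appendix B: Additional Details on the Neighboring Relation

Definitions 3.1 and 3.2 of Chen et al. (2024) allow $\boldsymbol g$ to be replaced by another vector $\boldsymbol h$, subject in the streaming case to $\|\boldsymbol g-\boldsymbol h\|_2\le\Delta_2$. Their one-round proof (Appendix D.1 there) treats $\boldsymbol h=0$, and their streaming proof reduces to it. We show that both printed theorems fail under replacement, even with the repeated term. Throughout, $n=T=1$, $\mathbf A=\mathbf B=\mathbf C=1$ and $\sigma=1$.

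For an integer $\alpha>10$, set $\gamma=10/\alpha$. By continuity, choose $\kappa>0$ with $m_\alpha(\kappa^2)=2$. Take
$$\boldsymbol g=\kappa(1,1,1,1),\qquad \boldsymbol h=\kappa(-1,1,1,1),\qquad \Delta_\infty=\kappa,\qquad\Delta_2=2\kappa.$$
Both vectors satisfy (1), and $\|\boldsymbol g-\boldsymbol h\|_2=\Delta_2$. With $\Lambda(z)=1-\gamma+\gamma e^{\kappa z-\kappa^2/2}$, the two output laws satisfy
$$M:=e^{(\alpha-1)D_\alpha(P_{\boldsymbol g}\|P_{\boldsymbol h})}=\mathbb E\big[\Lambda(N)^\alpha\Lambda(-N)^{1-\alpha}\big].$$
The printed bound would give $M\le\big(2+\alpha\gamma(1-\gamma)^{\alpha-1}\big)^4\le81$.

Let $\alpha\to\infty$. Then $\kappa\to0$, because $2\ge\gamma^\alpha e^{\alpha(\alpha-1)\kappa^2/2}$. We have $\Lambda(N)^\alpha\le\exp\big(10(e^{\kappa N}-1)\big)$. This upper bound tends to $1$ pointwise and is uniformly bounded on $\{\kappa N\le1\}$. Since $\mathbb E[\Lambda(N)^\alpha]=2$, bounded convergence gives
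$$\liminf\ \mathbb E\big[\Lambda(N)^\alpha\,\mathbf 1\{\kappa N>1\}\big]\ge1.$$
On $\{\kappa N>1\}$ we have $\Lambda(-N)\le1-\gamma/2=1-5/\alpha$. Hence $\liminf M\ge e^5>81$, contradicting the printed bound.

The original streaming proof also assumes $\|\boldsymbol g-\boldsymbol h\|_\infty\le\Delta_\infty$. This extra condition does not make (2) valid under replacement. Take $\alpha=2$, $\boldsymbol g=(2,1)$, $\boldsymbol h=(1,2)$, $\Delta_\infty=2$ and $\Delta_2=\sqrt5$. As $\gamma\to0$, dominated convergence gives
$$\gamma^{-2}D_2(P_{\boldsymbol g}\|P_{\boldsymbol h})\to2(e^4+e-2e^2)>85,$$
whereas $\gamma^{-2}$ times the bound (2) tends to $\frac54(e^4-1)<68$.
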